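# A Provably Optimal Information Bottleneck Solution via Low-Dimensional Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck (IB) asks for a representation $Z$ of $X$ that minimizes $I(X;Z)-\beta I(Y;Z)$. Iterative solvers leave two difficulties. First, they reach stationary points, which need not be optimal. Second, they slow down at phase transitions. For arbitrary sources the problem is NP-hard. In this work, we show that both difficulties can be removed when the likelihood ratios of $p(y|x)$ are bounded by some $K$, or when there are few labels. We give a randomized algorithm that finds an encoder within $\varepsilon$ of the global optimum. Apart from a polynomial in the input length, its running time is $(d\log(N_x/\varepsilon))^{O(d)}$, where $N_x,N_y$ are the alphabet sizes and $d=\lceil\min\{N_y,\,K\log N_x,\,K\beta\log K\}\rceil$. No non-degeneracy is assumed, so the bound holds at phase transitions. For fixed $K$ and accuracy $1/N_x$, it equals $N_x^{O(\log\log N_x)}$ for every $\beta$. We prove that this exponent is optimal, up to a constant factor, under the randomized Exponential Time Hypothesis.

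## I. Introduction

Given a joint distribution $p(x,y)$ on finite alphabets, the IB method [1] compresses $X$ while retaining information about $Y$. Over encoders $p(z|x)$ with $Y-X-Z$ a Markov chain, it seeks

$$R(I_0):=\inf\{I(X;Z): I(Y;Z)\ge I_0\}. \tag{1}$$

The usual route is to fix $\beta\ge1$ and minimize the Lagrangian

$$\mathcal L_{IB}:=I(X;Z)-\beta I(Y;Z). \tag{2}$$

We write $\mathcal L^*$ for its infimum over all finite alphabets of $Z$. The objective is not convex. The Blahut–Arimoto (BA) iteration of [1] can therefore stop at a suboptimal point, and it suffers critical slowing down near phase transitions [2].

Following Bayat and Wei [3], Huang and El Gamal [4] applied the alternating direction method of multipliers (ADMM) to (2). They split off the marginal $p(z)$ and sought to confine the non-convexity to that variable, using a constant $\kappa$ that measures the likelihood ratios of $p(y|x)$. Their aim was a guarantee for every $\beta$, and they closed by asking whether it could be made global. The later solvers in [5], [6] also come with local guarantees. A grid over the decoders $p(y|z)$ does give a global solution (compare [7]), but its size is a power of $1/\varepsilon$ with exponent proportional to $N_y$. On the negative side, Bruno and Vaccaro [8] recently proved that approximating $\mathcal L^*$ to inverse-polynomial accuracy is NP-hard. Their sources have $\kappa=\infty$.

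We show that $\kappa$ controls the cost of *global* optimization. Theorem 1 gives a solver with the following guarantees.

- For fixed $\kappa$ and every $\beta$, it runs in time $(\log(N_x/\varepsilon))^{O(\log N_x)}$, up to a polynomial factor. This is quasi-polynomial even when $\varepsilon$ is exponentially small.
- For fixed $\kappa$ and $\beta$, it runs in time polynomial in the size of the source and in $\log(1/\varepsilon)$.
- For a fixed number of labels, it runs in polynomial time for every $\beta$, and $p(y|x)$ may have zeros.

Theorem 2 gives a matching conditional lower bound. Together, the two theorems determine the complexity of IB at accuracy $1/N_x$, under any fixed positive bound on $\kappa$, to be $N_x^{\Theta(\log\log N_x)}$.

The key observation is that a globally optimal cluster $z$ satisfies $\beta I(X;Y|Z=z)\le\log N_x$. Once the likelihood ratios are bounded, this inequality limits both the cost of locating the cluster and the number of its nearly degenerate directions.

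The closest algorithmic work is that of Lee et al. [9] on the mode of a Gaussian kernel density estimate. From it we take the ideas of searching near a data point and of passing polynomial approximations to a real-algebraic solver. Their running times are exponential either in the ambient dimension or in $1/\varepsilon^2$. We also use several classical tools:

- the convex envelope formulation of Witsenhausen and Wyner [10];
- the ellipsoid method with approximate separation [11], [12];
- Maurey's sampling argument [13] and the chain-rule analysis of universal prediction [14];
- Lyapunov–Schmidt reduction, familiar from the bifurcation theory of IB [15], and search over a few leading eigenvectors, as in [16].

## II. Problem Formulation

Logarithms are natural. We assume that $N:=N_x\ge3$, that $N_y\ge2$, and that both marginals are positive. The numbers $p(x,y)$, $\beta\ge1$ and $\varepsilon\in(0,1/4)$ are rational, with total bit length $L$. Time is counted in bit operations.

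Let $w_x:=p(\cdot|x)$. The constant of [4] is

$$\kappa:=\max_y\Big(\frac{\max_x w_x(y)}{\min_x w_x(y)}-1\Big)^2\in[0,\infty].$$

We put $K:=\max\{2,1+\sqrt\kappa\}$, so that $w_x\le Kw_{x'}$ for all $x,x'$ when $K$ is finite, and

$$d:=\big\lceil\min\{N_y,\ K\log N,\ K\beta\log K\}\big\rceil. \tag{3}$$

For nonnegative vectors we use the generalized divergence

$$D(a\|b):=\sum_y\Big(a_y\log\frac{a_y}{b_y}-a_y+b_y\Big)\ \ge\ \sum_y(\sqrt{a_y}-\sqrt{b_y})^2. \tag{4}$$

The inequality follows from $\log u\ge2(1-u^{-1/2})$. For a distribution $q$ on $\mathcal X$, define

$$qW:=\sum_xq(x)w_x,\qquad J(q):=\sum_xq(x)D(w_x\|qW),\qquad g(q):=\beta J(q)-H(q).$$

An encoder amounts to a decomposition $p=\sum_z\pi_zq_z$ of the marginal $p$ of $X$ into posteriors. Since $I(X;Y)=I(Y;Z)+I(X;Y|Z)$,

$$\mathcal L_{IB}=H(X)-\beta I(X;Y)+\sum_z\pi_zg(q_z). \tag{5}$$

The clusters interact only through the constraint $\sum_z\pi_zq_z=p$. A multiplier $\lambda\in\mathbb R^{N}$ for this constraint leaves a sub-problem in a single cluster:

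$$\Phi^*:=\max_q\Phi(q),\qquad \Phi(q):=\langle\lambda,q\rangle-g(q). \tag{6}$$

We call $q$ *$\varepsilon$-optimal* if $\Phi(q)\ge\Phi^*-\varepsilon$. Finally, for a nonnegative vector $r$ on $\mathcal Y$, let

$$S(r):=\sum_xe^{\lambda_x-\beta D(w_x\|r)},\qquad Q_r(x):=\frac{e^{\lambda_x-\beta D(w_x\|r)}}{S(r)}.$$

Thus $Q_r$ is the BA response to the decoder $r$.

## III. Proposed Approach

### A. Dual Updates

We update $\lambda$ by cutting planes. The accuracy needed in the sub-problem is then of the same order as the accuracy wanted at the end.

**Lemma 1.** *An encoder with $N_z\le N$ and $\mathcal L_{IB}\le\mathcal L^*+4\varepsilon$ can be computed in time $L^{O(1)}$, given an oracle that returns $\varepsilon$-optimal solutions of (6) of polynomial bit length.*

*Proof:* See Appendix A. ∎

### B. Choice of the Augmented Variables

The marginal $p(z)$ alone cannot absorb the non-convexity. Let $X,Y,Z$ be uniform signs joined by symmetric channels, with $E[XY]=\varrho$ and $E[XZ]=m$. Then $p(z)$ does not depend on $m$, while

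$$\mathcal L_{IB}=\tfrac12(1-\beta\varrho^2)m^2+O(m^4)$$

is strictly concave near $m=0$ when $\beta\varrho^2>1$. Hence the inequality of [4, Lemma 2] does not hold for arbitrary encoders, and we do not use it. Instead, we split off $O(d)$ variables that are adapted to the cluster.

Adding a constant to $\lambda$ does not change the maximizers of (6), so we normalize $\max_x\lambda_x=0$. When $d<N_y$, set

$$T:=\lceil\log(N/\varepsilon)\rceil,\qquad \Gamma:=\lceil64K^2T\rceil,\qquad \eta:=\Gamma^{-8},\qquad s:=\Gamma^{19}.$$

Note that $\Gamma\ge256$ and $\Gamma\ge64d$. For each $x_0\in\mathcal X$, the solver repeats the following steps and keeps the best result.

1. **Prune.** Restrict $\mathcal X$ to
$$\mathcal X(x_0):=\Big\{x:\ \lambda_x\ge-T,\ \ \beta\sum_y\frac{(w_x(y)-w_{x_0}(y))^2}{w_{x_0}(y)}\le16KT\Big\}.$$
Skip $x_0$ if this set is empty.
2. **Sample.** Draw $x_1$ uniformly. For $1\le t<s$, draw $x_{t+1}\sim Q_{r_t}$, where $r_t:=\frac1t\sum_{i=1}^tw_{x_i}$. Let $q_0$ be a rational approximation of $Q_{r_s}$.
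3. **Split.** Near $q_0$, introduce at most $32d+1$ augmented variables. Eliminate all other directions by a contraction, and maximize over the augmented variables.

When $d=N_y$, the decoder itself serves as the augmented variable, and no sampling is needed.

## IV. Convergence Analysis

### A. Preliminaries

The first lemma collects the consequences of global optimality.

**Lemma 2.** *For any $\lambda$, let $q^*$ maximize (6) and let $r^*:=q^*W$. Then $\log S(r)\le\Phi(Q_r)\le\Phi^*$ whenever $S(r)>0$. Moreover, $\log S(r^*)=\Phi^*$, $q^*=Q_{r^*}$, and*

$$q^*(x)\le\exp\big(\lambda_x-\max\lambda-\beta D(w_x\|r^*)\big), \tag{7}$$

$$\beta J(q^*)\le\min\{\log N,\ \beta\log K\}, \tag{8}$$

$$D(q^*\|Q_r)\le\beta D(r^*\|r)\quad\text{for every }r>0. \tag{9}$$

*Proof:* Suppose the support of $r$ contains that of $qW$. Then $\sum_xq(x)D(w_x\|r)=J(q)+D(qW\|r)$, which gives

$$\Phi(q)+D(q\|Q_r)=\log S(r)+\beta D(qW\|r). \tag{10}$$

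Taking $q=Q_r$ proves the first claim. Taking $(q,r)=(q^*,r^*)$ gives $\Phi^*+D(q^*\|Q_{r^*})=\log S(r^*)\le\Phi^*$, which proves the next two.

Point masses show that $\Phi^*\ge\max\lambda$, and (7) follows. Averaging the logarithm of (7) under $q^*$ gives $\beta J(q^*)\le H(q^*)\le\log N$. For finite $K$, we also have $J(q^*)\le\log K$, because $w_x\le Kr^*$. Finally, (9) is (10) with $q=q^*$, combined with $\log S(r)\le\Phi^*$. ∎

The next lemma handles the augmented variables. It requires no curvature at the maximum, and this is why phase transitions do not affect our bound.

**Lemma 3.** *Let $V$ be holomorphic on $\{u\in\mathbb C^k:\|u\|_\infty<4\}$, real at real points, and bounded in modulus by $C\ge1$. A rational point that maximizes $V$ over $[-1,1]^k$ to within $\varepsilon$ can be found with $(k+\log(C/\varepsilon))^{O(k)}$ bit operations and evaluations of $V$. Each evaluation needs $(k+\log(C/\varepsilon))^{O(1)}$ bits of accuracy.*

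*Proof:* See Appendix B. ∎

### B. Proof of Convergence

In Lemmas 4–6 we assume $d<N_y$, so $K$ is finite. For a positive vector $r$, write

$$\|v\|_r^2:=\beta\sum_y\frac{|v(y)|^2}{r(y)}.$$

**Lemma 4.** *For some $x_0$, restricting (6) to $\mathcal X(x_0)$ lowers its value by at most $2\varepsilon$. For every $x_0$, and all $r,r',r''$ in the convex hull $\mathcal R$ of $\{w_x:x\in\mathcal X(x_0)\}$,*

$$\|r'-r''\|_r^2\le\Gamma. \tag{11}$$

*Proof:* Let $x_0$ maximize $q^*(x)$, so that $q^*(x_0)\ge e^{-T}$. By (7), any $x$ with $q^*(x)\ge e^{-T}$ has $\lambda_x\ge-T$ and $\beta D(w_x\|r^*)\le T$. By (4) and the triangle inequality,

$$\beta\sum_y\big(\sqrt{w_x(y)}-\sqrt{w_{x_0}(y)}\big)^2\le4T.$$

Since $(\sqrt{w_x}+\sqrt{w_{x_0}})^2\le4Kw_{x_0}$, such an $x$ lies in $\mathcal X(x_0)$. The discarded terms therefore form at most a fraction $Ne^{-T}\le\varepsilon$ of $S(r^*)$. By Lemma 2, the restricted value is at least $\Phi^*+\log(1-\varepsilon)\ge\Phi^*-2\varepsilon$.

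For (11), note that $\mathcal R$ has squared diameter at most $64KT$ in the norm $\|\cdot\|_{w_{x_0}}$, and that $r\ge w_{x_0}/K$. ∎

In Lemmas 5 and 6, the symbols $\mathcal X,S,Q_r,q^*,r^*$ refer to the restricted problem. Lemma 2 applies to it as well. In particular $q^*>0$, and

$$K\beta J(q^*)\le d. \tag{12}$$

We need two elementary estimates.

First, let $\varphi(u):=u\log u-u+1$ and $c:=\varphi(K)/(K-1)^2$. The integral form of Taylor's remainder shows that $\varphi(u)/(u-1)^2$ and $(u-1-\log u)/(u-1)^2$ are decreasing, and that $c\ge1/(2K)$. Evaluating the two ratios at $K$ and at $1/K$, respectively, gives

$$\varphi(u)\ge c(u-1)^2,\qquad u-1-\log u\le Kc(u-1)^2\qquad(1/K\le u\le K). \tag{13}$$

Together with (12), this yields

$$Kc\sum_xq^*(x)\|w_x-r^*\|_{r^*}^2\le d. \tag{14}$$

Second, for $r,r'\in\mathcal R$ there is a constant $c_0$, independent of $x$, such that

$$\log\frac{Q_r(x)}{Q_{r'}(x)}=\beta\sum_y(w_x-r')(y)\log\frac{r(y)}{r'(y)}+c_0. \tag{15}$$

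Each of the two terms on the right has modulus at most $\sqrt\Gamma\,\|r-r'\|_{r'}$. For the sum, use $|\log(a/b)|\le|a-b|/\sqrt{ab}$, the Cauchy–Schwarz inequality and (11). The bound on $c_0$ follows because $Q_r$ and $Q_{r'}$ both sum to one.

**Lemma 5.** *With probability at least $(2N)^{-2}(es)^{-2d}$, the sampling step gives $\|\log(Q_{r_s}/q^*)\|_\infty\le\eta/4$.*

*Proof:* Let $\mathbb P$ be the law of $(x_1,\dots,x_s)$ in the algorithm, and let $\mathbb P^*$ be the law of $s$ independent draws from $q^*$. Under $\mathbb P^*$, the vector $r_t$ is a sample mean with expectation $r^*$. By (9), (13) and (14),

$$E^*D(q^*\|Q_{r_t})\le\beta E^*D(r^*\|r_t)\le Kc\,E^*\|r_t-r^*\|_{r^*}^2\le\frac dt.$$

The chain rule then gives $D(\mathbb P^*\|\mathbb P)\le\log N+d\log(es)$.

Let $\mathcal E$ be the event $\|r_s-r^*\|_{r^*}^2\le2\Gamma/s$. By (11) and Markov's inequality, $\mathbb P^*(\mathcal E)\ge1/2$. By data processing,

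$$D(\mathbb P^*\|\mathbb P)\ge\tfrac12\log\frac1{\mathbb P(\mathcal E)}-\log2,$$

so $\mathbb P(\mathcal E)\ge(2N)^{-2}(es)^{-2d}$. On $\mathcal E$, (15) bounds the log-ratio by $2\Gamma\sqrt{2/s}\le\eta/4$. ∎

The number of samples $s$ enters only the base of this probability. We can therefore afford a starting point accurate enough for the next lemma, which constructs a low-dimensional surface through the exact optimum.

**Lemma 6.** *Suppose $q_0$ is a rational distribution, with entries of $O(\Gamma)$ bits, such that $\|q^*/q_0-1\|_\infty\le\eta$. From $q_0$ one can construct an integer $k\le32d$ and distributions $q(u)$, $u\in[-1,1]^{k+1}$, with these properties.*

1. *$q(u^*)=q^*$ for some $u^*$.*
2. *$V(u):=\Phi(q(u))-\log S(q_0W)$ extends holomorphically to $\|u\|_\infty<4$, with $|V|\le1$.*
3. *$q(u)$ and $V(u)$ can be computed in time polynomial in $L$, $\Gamma$ and the number of bits required.*

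*Proof:* Put $r_0:=q_0W$, $v_x:=w_x-r_0$ and $h^*:=q^*/q_0-1$. Inner products on $\mathcal X$ are taken in $L^2(q_0)$.

*Step 1: few directions are nearly degenerate.* Consider the operator

$$(Ah)(x):=\sum_{x'}a(x,x')q_0(x')h(x'),\qquad a(x,x'):=\beta\sum_y\frac{v_x(y)v_{x'}(y)}{r_0(y)}.$$

It is positive semidefinite, and $|a|\le\Gamma$ by (11). The mean minimizes mean squared distance, and we have $q_0\le2q^*$ and $r^*\le2r_0$. Hence, by (14),

$$\operatorname{tr}A\le\sum_xq_0(x)\|w_x-r^*\|_{r_0}^2\le4\sum_xq^*(x)\|w_x-r^*\|_{r^*}^2\le8d.$$

So at most $32d$ eigenvalues exceed $1/4$.

Let $k:=\min\{32d,|\mathcal X|\}$. Let $b_1,\dots,b_k$ be the leading orthonormal eigenvectors, each multiplied by the square root of its eigenvalue. Define

$$A_1h:=\sum_{i=1}^k\langle b_i,h\rangle b_i,\qquad M:=I-A+A_1.$$

Then $M\succeq\frac34I$ and $\sum_ib_i(x)^2\le a(x,x)\le\Gamma$. An approximate eigendecomposition, computed in polynomial time [17], supplies rational $b_i$ with

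$$M\succeq\tfrac12I,\qquad\sum_ib_i(x)^2\le2\Gamma.$$

We use only these two properties.

If $Mh=f$, then $\|h\|_{L^2(q_0)}\le2\|f\|_\infty$ and $h=f+(A-A_1)h$. The kernel of $A-A_1$ is bounded by $3\Gamma$. Therefore, for complex vectors as well,

$$\|M^{-1}f\|_\infty\le7\Gamma\|f\|_\infty. \tag{16}$$

*Step 2: the other directions can be eliminated.* For $h\in\mathbb C^{\mathcal X}$, let $\rho_h(y):=\sum_xq_0(x)h(x)v_x(y)/r_0(y)$. By this definition and (11),

$$\|\rho_h\|_\infty\le2\|h\|_\infty,\qquad\beta\sum_yr_0(y)|\rho_h(y)|^2\le\Gamma\|h\|_\infty^2. \tag{17}$$

For $\|h\|_\infty\le1/4$, define the holomorphic map

$$\Psi(h)(x):=\log(1+h(x))-\beta\sum_yv_x(y)\log(1+\rho_h(y))+(A_1h)(x).$$

We have $\Psi(0)=0$ and $\Psi'(0)=M$, and

$$\big((\Psi'(h)-M)f\big)(x)=-\frac{h(x)f(x)}{1+h(x)}+\beta\sum_yv_x(y)\frac{\rho_h(y)\rho_f(y)}{1+\rho_h(y)}.$$

Since $|v_x|\le Kr_0$, (17) bounds this by $(2+2K\Gamma)\|h\|_\infty\|f\|_\infty\le\Gamma^2\|h\|_\infty\|f\|_\infty$.

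Let $\delta:=1/(14\Gamma^3)$. By (16), the map

$$h\mapsto h-M^{-1}(\Psi(h)-f) \tag{18}$$

is a $\frac12$-contraction on the ball $\|h\|_\infty\le\delta$. If $\|f\|_\infty<\Gamma^{-5}$, it maps this ball into itself, because $7\Gamma^{-4}\le\delta/2$. Thus $\Psi(h)=f$ has a unique solution $\Psi^{-1}(f)$ in the ball. This solution is a uniform limit of the iterates of (18) started at $0$. It is therefore holomorphic in $f$, and real for real $f$.

*Step 3: the optimum lies on the resulting surface.* We have $1+\rho_{h^*}=r^*/r_0$, so $\|r^*-r_0\|_{r_0}\le\sqrt\Gamma\,\eta$ by (17). Let $b_0:=\log(Q_{r_0}/q_0)$, a vector known to the algorithm. Since $q^*=Q_{r^*}$, (15) gives

$$\Psi(h^*)=b_0+c_0\mathbf 1+\sum_{i=1}^k\langle b_i,h^*\rangle b_i.$$

Here $|c_0|\le\Gamma\eta$ and $\|b_0\|_\infty\le2\Gamma\eta+2\eta\le3\Gamma\eta$. Also $|\langle b_i,h^*\rangle|\le\sqrt{2\Gamma}\,\eta\le\Gamma\eta$. The unknown coefficients become our augmented variables:

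$$f(u):=b_0+\Gamma\eta\Big(u_0\mathbf 1+\sum_{i=1}^ku_ib_i\Big).$$

We have $\sum_{i=1}^k|b_i(x)|\le\sqrt{2k\Gamma}\le\Gamma$. So $\|f(u)\|_\infty\le5\Gamma^2\eta<\Gamma^{-5}$ whenever $\|u\|_\infty<4$, and we may define

$$h:=\Psi^{-1}(f(u)),\qquad\tilde h:=h-\langle\mathbf 1,h\rangle,\qquad q(u):=q_0(1+\tilde h).$$

For real $u$, this is a distribution. Some $u^*\in[-1,1]^{k+1}$ has $f(u^*)=\Psi(h^*)$. Since $\|h^*\|_\infty\le\delta$ and $h^*$ has mean zero, uniqueness gives $q(u^*)=q^*$. This proves 1).

Next, $q(u)W=r_0(1+\rho_h)$. By (10) with $r=r_0$,

$$V(u)=-\sum_xq_0(1+\tilde h)\big(\log(1+\tilde h)-b_0\big)+\beta\sum_yr_0\,\varphi(1+\rho_h).$$

This expression is holomorphic. Using $|\varphi(1+\rho)|\le|\rho|^2$ for $|\rho|\le1/2$, its modulus is at most $(1+2\delta)(4\delta+3\Gamma\eta)+\Gamma\delta^2\le1$. This proves 2). Property 3) holds because each iteration of (18) gains one bit. ∎

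We now turn to few labels, where no bound on the likelihood ratios is needed.

**Lemma 7.** *For every source, an $O(\varepsilon)$-optimal solution of (6) can be found deterministically in time $L^{O(1)}(N_y\log(N/\varepsilon))^{O(N_y)}$.*

*Proof:* Put $\xi_x:=\beta w_x$ and $m:=\beta r$, so that $\beta D(w_x\|r)=D(\xi_x\|m)$. We regard $S$ as a function of $m$.

Let $m':=\beta r^*+(\varepsilon/N_y)\mathbf 1$. This shift raises each divergence by at most $\varepsilon$, so $S(m')\ge e^{\Phi^*-\varepsilon}$. If $x_0$ maximizes $q^*(x)$, then (4) and (7) give, for all $y$,

$$m'_y\ge\varepsilon/N_y,\qquad\Big|\sqrt{m'_y}-\sqrt{\xi_{x_0}(y)}\Big|\le1+\sqrt{\log N}.$$

For each $x_0$ and $y$, cover this range by intervals $[c_y(1-\rho_y),\,c_y(1+\rho_y)]$ with rational parameters satisfying

$$\tfrac1{128}\min\{1,c_y^{-1/2}\}\le\rho_y\le\tfrac1{64}\min\{1,c_y^{-1/2}\}.$$

This takes $O(\log(N_y/\varepsilon)+\sqrt{\log N})$ intervals per coordinate.

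On a product of such intervals, write $m_y=c_y(1+\zeta_y)$ with $\zeta_y=\rho_yu_y$. For any $\xi\ge0$,

$$D(\xi\|m)-D(\xi\|c)=\sum_y\Big[(c_y-\xi_y)\log(1+\zeta_y)+c_y\big(\zeta_y-\log(1+\zeta_y)\big)\Big].$$

With $e_y:=|\sqrt{\xi_y}-\sqrt{c_y}|$, we have

$$|\xi_y-c_y|\min\{1,c_y^{-1/2}\}\le e_y^2+2e_y\le2e_y^2+1.$$

For complex $u$ with $\|u\|_\infty<4$, the $y$-th summand therefore has modulus at most $(2e_y^2+1)/8+1/256$. By (4), the whole sum has modulus at most $\frac14D(\xi\|c)+N_y$. Hence $\operatorname{Re}D(\xi_x\|m)\ge-N_y$ for all $x$, and $|S|\le Ne^{N_y}$.

Apply Lemma 3 to $S$ on every box. Since $e^{\Phi^*}\ge1$, the best point found has $\log S\ge\Phi^*-O(\varepsilon)$. By Lemma 2, the corresponding $Q_r$ is $O(\varepsilon)$-optimal. ∎

**Theorem 1.** *There is a randomized algorithm that, given any source, $\beta\ge1$ and $\varepsilon$, returns an encoder with $N_z\le N_x$ such that $\mathcal L_{IB}\le\mathcal L^*+\varepsilon$ with probability at least $2/3$. With $d$ as in (3), its running time is*

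$$L^{O(1)}\,\big(d\log(N_x/\varepsilon)\big)^{O(d)}.$$

*The implied constants are absolute. If $d=N_y$, the algorithm is deterministic.*

*Proof:* By Lemma 1, after rescaling $\varepsilon$, it suffices to solve (6) to accuracy $O(\varepsilon)$ with failure probability $2^{-j}$, for $j$ polynomial in $L$. If $d=N_y$, Lemma 7 does this.

Otherwise, run the three steps of Section III-B for every $x_0$. After pruning, $\lambda_x\in[-T,0]$, and $\beta D(w_x\|r)\le\|w_x-r\|_r^2\le\Gamma$ for $r\in\mathcal R$. Hence $Q_r(x)\ge e^{-T-\Gamma}/N$. We may therefore replace each sampling distribution by a dyadic one, with entries of $O(\Gamma)$ bits and relative error at most $1/s$. This lowers the probability in Lemma 5 by at most a constant factor. Rounding $Q_{r_s}$ in the same way gives, on the event of that lemma, a $q_0$ to which Lemma 6 applies.

Consider the $x_0$ of Lemma 4. Among $jN^2\Gamma^{O(d)}$ trials, at least one gives such a $q_0$, except with probability $2^{-j}$. In that trial, Lemmas 3, 4 and 6 produce an $O(\varepsilon)$-optimal distribution.

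We need not recognize the successful trial. We stop every trial at the time bound of a successful one and discard outputs that are not distributions. We round the remaining outputs to $L^{O(1)}$ bits, evaluate $\Phi$ on each to within $\varepsilon$, and keep the best. Since $K=O(d)$ in this case, $\Gamma=(d\log(N/\varepsilon))^{O(1)}$, and the time bound follows. ∎

Repetition makes the failure probability exponentially small. The solver also recovers every point of the optimal curve in the information plane, including points on its linear segments.

**Corollary 1.** *Given a rational $I_0\in(0,I(X;Y)]$, one can find, with probability at least $2/3$, an encoder with $I(Y;Z)\ge I_0-\varepsilon$ and $I(X;Z)\le R(I_0)+\varepsilon$. The time is as in Theorem 1, with $d=\lceil\min\{N_y,K\log N\}\rceil$.*

*Proof:* An encoder that is within $\varepsilon'$ of optimal at $\beta$ satisfies

$$I(X;Z)\le R(I_0)+\beta\big(I(Y;Z)-I_0\big)+\varepsilon'. \tag{19}$$

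Let $\bar\beta:=\lceil(1+\log N)/\varepsilon\rceil$, and estimate $I(Y;Z)$ for each computed encoder to within $\varepsilon/\bar\beta$. By (19), the solution at $\bar\beta$ has $I(Y;Z)\ge I_0-\varepsilon$. If its estimate is at most $I_0$, return it. Its rate is at most $R(I_0)+2\varepsilon$.

Otherwise, bisect $[1,\bar\beta]$, using the constant encoder at $\beta=1$. We obtain multipliers $\beta_-<\beta_+\le\beta_-+\varepsilon/\log N$ whose estimates bracket $I_0$. Both encoders are within $2\varepsilon$ of optimal at $\beta_-$. Time-share them on disjoint alphabets so that the averaged estimate equals $I_0$. Then $|I(Y;Z)-I_0|\le\varepsilon/\bar\beta$, and (19) bounds the rate by $R(I_0)+3\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

## V. Evaluation

We evaluate the solver against lower bounds for all algorithms. We use the randomized form of the Exponential Time Hypothesis (ETH) [18]: for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

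The hard source is a perturbed phase transition. Before the perturbation, a whole $\ell$-dimensional family of clusters is tied for optimality. We break the tie with the following polynomial, and then sparsify the source by sampling.

**Lemma 8.** *From a 3-CNF formula on $n$ variables, one can compute in polynomial time an integer $\ell=\Theta(n/\log n)$ and a rational polynomial $F$ on $\mathbb R^\ell$. It has $F(0)=0$, degree at most $6\sqrt n$, and sum of absolute coefficients $\|F\|_1\le e^{o(\ell)}$. If the formula is unsatisfiable, then $F\le0$ on $\mathbb R^\ell$. If it is satisfiable, then $F(\theta^\circ)\ge e^{-o(\ell)}$ for some $\theta^\circ\in[0,1]^\ell$.*

*Proof:* See Appendix C. ∎

**Theorem 2.** *Under randomized ETH, no bounded-error algorithm estimates $\mathcal L^*$ to within $1/N$ in time $N^{o(\log\log N)}$. This holds even when $X$ is uniform, $L=N^{O(1)}$, $N_y=O(\log N)$, $\beta=O(\log^3N)$ and $\kappa=O(1/\log N)$.*

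*Proof:* Take $F$ from Lemma 8, with $n$ large.

*Step 1: a perturbed product law.* Consider arrays $\omega\in\{\pm1\}^{\ell\times\ell^2}$. For $\theta\in[-\ell,\ell]^\ell$, let $\mathbb P_\theta$ make the entries independent, with $E\omega_{ji}=\theta_j/\ell$. Its density with respect to $\mathbb P_0$ is

$$\Lambda_\theta(\omega):=\prod_{j,i}(1+\theta_j\omega_{ji}/\ell).$$

In each monomial of $F$, replace $\theta_j^k$ by $\ell^k\omega_{j1}\cdots\omega_{jk}$. The resulting function $\psi$ satisfies $E_\theta\psi=F(\theta)$.

Let $\delta:=1/(2\|F\|_1\ell^{\deg F})$. Then $\delta\ge e^{-o(\ell)}$ and $|\delta\psi|\le1/2$. Since $F(0)=0$, the measure $\mu:=(1+\delta\psi)\mathbb P_0$ is a probability law, and

$$E_\mu\Lambda_\theta=1+\delta F(\theta). \tag{20}$$

In the satisfiable case, put $\gamma:=\delta F(\theta^\circ)\in[e^{-o(\ell)},1/2]$.

*Step 2: sparsification.* Let $a_j(\omega):=\ell^{-1}\sum_i\omega_{ji}$ and $\mathcal T:=\{\omega:\|a\|_2^2\le24\ell\}$. Under $\mathbb P_\theta$, the variables $a_j-\theta_j$ are independent and $1$-sub-Gaussian, so $Ee^{(a_j-\theta_j)^2/4}\le\sqrt2$. For $\theta\in[0,1]^\ell$, it follows that

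$$\mathbb P_\theta(\mathcal T^c)\le\mathbb P_\theta(\|a-\theta\|_2^2>11\ell)\le2^{\ell/2}e^{-11\ell/4}\le e^{-2\ell}. \tag{21}$$

The likelihood $\Lambda_\theta(\omega)$ is largest at $\theta=a$. Bounding divergence by $\chi^2$-divergence gives $\Lambda_\theta\le e^{\|a\|_2^2}\le e^{24\ell}$ on $\mathcal T$, for all $\theta$.

By rejection sampling, draw $N:=2^{80\ell}$ independent arrays $\omega_x$ from $\mu(\cdot|\mathcal T)$. Write $\hat E$ for the average over them. For fixed $\theta$, Hoeffding's inequality shows that $\hat E\Lambda_\theta$ is within $e^{-2\ell}$ of its mean, except with probability $2\exp(-e^\ell)$. The partial derivatives of $\Lambda_\theta$ in $\theta$ are bounded by $\ell\,2^{\ell^3}$. A union bound over a grid of $e^{O(\ell^4)}$ points therefore gives error at most $2e^{-2\ell}$ for all $\theta$, with probability $1-o(1)$.

Also, $E_0\Lambda_{\theta^\circ}^2\le(1+\ell^{-2})^{\ell^3}\le e^\ell$, so the second moment under $\mu(\cdot|\mathcal T)$ is at most $2e^\ell$. Combine these facts with (20), (21) and Markov's inequality. With probability at least $0.9$, an unsatisfiable formula gives

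$$\sup_\theta\hat E\Lambda_\theta\le1+4e^{-2\ell}, \tag{22}$$

and a satisfiable formula gives

$$\hat E\Lambda_{\theta^\circ}\ge1+\gamma/2,\qquad\hat E\Lambda_{\theta^\circ}^2\le40e^\ell. \tag{23}$$

*Step 3: the source.* Let $\mathcal Y:=\{1,\dots,\ell\}\times\{\pm1\}$ and $\nu_\theta(j,\sigma):=(1+\sigma\theta_j/\ell)/(2\ell)$. Take $X$ uniform on the $N$ draws, $w_x:=\nu_{a(\omega_x)}$ and $\beta:=\ell^3$. Since $|a_j|/\ell\le\sqrt{24/\ell}$ on $\mathcal T$, we have $\kappa=O(1/\ell)$. By construction,

$$\beta\sum_yw_x(y)\log\frac{\nu_\theta(y)}{\nu_0(y)}=\log\Lambda_\theta(\omega_x). \tag{24}$$

Subtracting a computable constant from the objective gives

$$\tilde{\mathcal L}:=\mathcal L_{IB}-\beta D(pW\|\nu_0)=\sum_z\pi_z\big[D(q_z\|p)-\beta D(q_zW\|\nu_0)\big].$$

*Step 4: the gap.* Every decoder $q_zW$ equals $\nu_{\theta_z}$ for some $\theta_z$. By (24) and Jensen's inequality, the $z$-th bracket is

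$$D(q_z\|p)-E_{q_z}\log\Lambda_{\theta_z}\ge-\log\hat E\Lambda_{\theta_z}.$$

Under (22), every encoder therefore has $\tilde{\mathcal L}\ge-4e^{-2\ell}$.

Under (23), write $\Lambda:=\Lambda_{\theta^\circ}(\omega_x)$ and $\alpha:=\gamma e^{-\ell}/164$. Consider the binary encoder $p(1|x):=\alpha\Lambda/(1-\alpha+\alpha\Lambda)$. Replacing the marginal of $Z$ by $(1-\alpha,\alpha)$ gives the upper bound

$$I(X;Z)\le\hat E[p(1|x)\log\Lambda]-\hat E\log(1-\alpha+\alpha\Lambda).$$

By (24) and nonnegativity of divergence, $\beta\sum_z\pi_zD(q_zW\|\nu_0)\ge\hat E[p(1|x)\log\Lambda]$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,

$$\tilde{\mathcal L}\le-\hat E\log\big(1+\alpha(\Lambda-1)\big)\le-\frac{\alpha\gamma}2+41\alpha^2e^\ell=-\frac{\gamma^2e^{-\ell}}{656}.$$

The right side is $-e^{-(1+o(1))\ell}$, so an estimate of $\mathcal L^*$ to within $1/N$ separates the two cases. The construction takes time $2^{O(\ell)}=2^{o(n)}$. Moreover, $N^{o(\log\log N)}=2^{o(\ell\log\ell)}=2^{o(n)}$. An algorithm with that running time would contradict randomized ETH. ∎

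On these instances $d=\Theta(\log N)$, so the exponent $O(d)$ in Theorem 1 cannot be replaced by $o(d)$. Two other features of that theorem are also necessary: a power of $K$ in the exponent, and freedom in the choice of $N_z$.

**Proposition 1.**

*(a) Under randomized ETH, there is $c>0$ such that $\mathcal L^*$ cannot be estimated to within $\varepsilon$ in time $\exp(K^c\log^{O(1)}(L/\varepsilon))$.*

*(b) If $N_z=2$ is imposed, estimating the minimum of (2) to within $1$ is NP-hard, even for $K=2$.*

*Proof:* (a) Bruno and Vaccaro [8] reduce CLIQUE in polynomial time to estimating $\sup[I(Y;Z)-\frac12I(X;Z)]$ to within $1/(54N^{3/2})$ bits. This is (2) with $\beta=2$. In their source, replace $Y$ by a uniform label with probability $\alpha=N^{-2}$. This changes $I(Y;Z)$ by at most $\alpha\log N+H(\alpha,1-\alpha)=o(N^{-3/2})$ for every encoder, and it makes $K\le N^2N_y$. Thus 3-SAT reduces to instances in which $K$, $L$ and $1/\varepsilon$ are polynomial in $n$. The claim follows for small $c$.

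(b) Take integer points $a_x\in[-B,B]^m$, with $X$ uniform. Put $w_x(j,\sigma):=(1+\sigma\delta a_x(j))/(2m)$ and $\beta:=2Cm/\delta^2$, where $\delta\le1/(3B)$. Then $K=2$. Expanding the binary divergence gives, uniformly over encoders,

$$\beta I(X;Y|Z)=\big(1+O(\delta^2B^2)\big)\,C\,E\big\|a_X-E[a_X|Z]\big\|_2^2.$$

For $N_z=2$, the minimum of the last expectation is the optimal $2$-means cost. This is a rational number with denominator at most $N^3$, and computing it is NP-hard [19]. Since $I(X;Z)\le\log2$, an estimate of the minimum of (2) determines that cost when $C$ is large and $\delta$ is small. Both can be chosen with polynomial bit length. ∎

## VI. Conclusion

We gave a global IB solver whose cost is governed by the likelihood ratios of the source or by the number of labels, and whose bound holds through phase transitions. For bounded likelihood ratios and accuracy $1/N_x$, its running time $N_x^{\Theta(\log\log N_x)}$ is optimal under randomized ETH. The idea in [4] of confining the non-convexity to a few augmented variables thus succeeds, provided the variables are chosen separately for each cluster.

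The solver is not the ADMM iteration of [4], and its constants are too large for practical use. The correct power of $K$ in the exponent also remains open: we have shown only that it is positive, under randomized ETH, and at most one.

## Appendix A: Proof of Lemma 1

Let $v^*$ be the infimum of $\sum_z\pi_zg(q_z)$ in (5). Since $g\ge-\log N$, and $g$ vanishes at point masses, $v^*\in[-\log N,0]$. For every $\lambda$,

$$v^*\ge\langle\lambda,p\rangle-\Phi^*. \tag{25}$$

We keep a list of distributions $q$ with rational costs $\hat g(q)\in[g(q),g(q)+\varepsilon]$. Initially it holds the point masses, with cost $0$.

To test a value $v\in[-N,0]$, run the finite-precision central-cut ellipsoid method [11, Ch. 3] on the box $-1-N/p(x)\le\lambda_x\le0$. Treat each center $\lambda$ as follows.

- If $\lambda$ is outside the box, or $\langle\lambda,p\rangle<v$, cut with the violated inequality.
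- Otherwise, obtain $q$ from the oracle and add it to the list. If $\langle\lambda,q\rangle>\hat g(q)$, cut with the inequality $\langle\cdot,q\rangle\le\hat g(q)$.
- If neither cut applies, accept $v$. Then $\Phi^*\le2\varepsilon$, so $v^*\ge v-2\varepsilon$ by (25).

If $v$ is not accepted, then after $L^{O(1)}$ steps the points of the box that satisfy all cuts lie in an ellipsoid of volume less than $\varepsilon^N$. We then reject $v$. In that case, the linear program over the list,

$$\min\Big\{\sum_q\pi_q\hat g(q):\ \sum_q\pi_qq=p,\ \pi\ge0\Big\}, \tag{26}$$

has value less than $v+\varepsilon$.

To see this, suppose otherwise. Duality gives $\lambda^\circ$ with $\langle\lambda^\circ,p\rangle\ge v+\varepsilon$ and $\langle\lambda^\circ,q\rangle\le\hat g(q)$ for all listed $q$. The point masses force $\lambda^\circ\le0$, and hence $\lambda^\circ_x\ge-N/p(x)$. The cube $\lambda^\circ-[0,\varepsilon]^N$ then lies in the box and satisfies every cut, which contradicts the volume bound.

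The conclusion of acceptance holds at $v=-N$, and that of rejection holds at $v=0$. Bisection to width $\varepsilon$ therefore yields a list for which (26) has value at most $v^*+4\varepsilon$. A basic optimal solution has at most $N$ nonzero weights. Setting $p(z|x):=\pi_zq_z(x)/p(x)$ gives the encoder. ∎

## Appendix B: Proof of Lemma 3

By Cauchy's estimates, the Taylor coefficient of $V$ with multi-index $\alpha$ has modulus at most $C4^{-|\alpha|}$. Truncating at degree $t$ in each variable leaves an error of at most $kC(4/3)^k4^{-t}$ on $[-1,1]^k$.

Interpolation on the tensor grid of $t+1$ Chebyshev nodes per variable reproduces this truncation. Its operator norm is at most $(t+1)^k$. The interpolant of $V$ therefore has error at most

$$\big(1+(t+1)^k\big)\,kC(4/3)^k4^{-t},$$

which is below $\varepsilon/16$ for some $t=O((k+\log(C/\varepsilon))^2)$. The partial derivatives of $V$ are bounded by $C$ on the cube. Computing the nodes and values to polynomially many bits thus gives a rational polynomial $P$ within $\varepsilon/8$ of $V$.

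Renegar's algorithm [20] decides whether $j$ polynomial inequalities of degree at most $D$, in $k$ real variables and with $b$-bit coefficients, have a common solution. It uses $b^{O(1)}(jD)^{O(k)}$ bit operations. With it, bisect to find a level $v\ge\max P-\varepsilon/4$ at which $P\ge v$ is feasible in the cube. Then repeatedly halve the cube, keeping a part in which $P\ge v$ remains feasible, until all sides are shorter than $\varepsilon/(4kC)$. The center of the last box is within $\varepsilon$ of optimal for $V$. ∎

## Appendix C: Proof of Lemma 8

We may assume that there are $O(n^3)$ clauses. Let $b:=\lfloor\frac12\log_2n\rfloor$, $t:=2^b\le\sqrt n$ and $\ell:=\lceil n/b\rceil$. Divide the variables into $\ell$ blocks of size $b$, padding the last block. Encode the assignments of a block by the nodes $1/t,2/t,\dots,1$.

For a literal in block $j$, take the polynomial in $\theta_j$ of degree less than $t$ that equals $1$ at the nodes where the literal is false and $0$ at the other nodes. For a clause $C$, let $f_C$ be the product of the polynomials of its literals. Define

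$$U(\theta):=\sum_{j=1}^\ell\prod_{i=1}^t(\theta_j-i/t)^2+\sum_Cf_C(\theta)^2,\qquad F(\theta):=\theta_1^2\big((2t)^{-4t}-U(\theta)\big).$$

Then $F(0)=0$, $\deg F\le6t$, and $\|F\|_1\le n^{O(1)}t^{O(t)}=e^{o(\ell)}$. Each summand involves at most four variables, so $F$ can be expanded in polynomial time.

A satisfying assignment gives a point $\theta^\circ$ with $U(\theta^\circ)=0$. Hence $F(\theta^\circ)\ge t^{-2}(2t)^{-4t}=e^{-o(\ell)}$.

Conversely, suppose $F(\theta)>0$, so that $U(\theta)<(2t)^{-4t}$. Let $v_j$ be a node nearest to $\theta_j$. The other nodes are at distance at least $1/(2t)$ from $\theta_j$, so

$$|\theta_j-v_j|\le(2t)^{-2t}(2t)^{t-1}=(2t)^{-t-1}.$$

In particular, $\theta_j\in[0,2]$. On this interval, Lagrange's formula bounds the derivative of each literal polynomial by $t^3(2t)^{t-2}=(2t)^{t+1}/8$. Its values at $\theta_j$ and $v_j$ therefore differ by at most $1/8$. If the assignment $(v_j)$ violated a clause, we would have $U(\theta)\ge(7/8)^6>(2t)^{-4t}$. So the formula is satisfiable. ∎
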